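# Sharp noise conditions for the asymptotic normality of the $\mathbb L_p$-error of monotone estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be a monotone function on $[0,1]$ whose derivative does not vanish and is Hölder of order greater than $3/4$, and let $1\le p<5/2$. Durot (2007) proved a central limit theorem for the $\mathbb L_p$-error of Grenander-type estimators of $\lambda$, assuming two boundary conditions and a Gaussian coupling at rate $n^{-1+1/q}$ with $q>12$. We show that $q>6$ suffices and that $q=6$ does not. For least squares regression with equispaced design and i.i.d. centered errors of finite positive variance, we obtain more. The theorem holds if $\mathbb P(|\varepsilon|>x)=o(x^{-5/2})$, and it can fail if $o$ is replaced by $O$. If the centering constants are left free, asymptotic normality at the usual rate holds if and only if $\mathbb P(|\varepsilon|>x)=o(x^{-3(p+1)/(p+2)})$. For $p=1$ this follows from finite variance.

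## 1. Introduction

The estimators of Grenander [8] and Brunk [1] are obtained by differentiating the least concave majorant of a cumulative process. Asymptotic normality of their $\mathbb L_1$-error is due to Groeneboom [9] and Groeneboom, Hooghiemstra and Lopuhaä [10] for densities, and to Durot [3] for regression. Kulikov and Lopuhaä [13] treated the $\mathbb L_p$-error for densities when $p<5/2$.

Durot [4] unified these results. Her theorem applies when the cumulative process can be coupled with a Gaussian process at rate $n^{-1+1/q}$ for some $q>12$. In regression, this calls for more than twelve moments. She suggested that the condition could be weakened. Later work covers the Hellinger loss [14], smoothed estimators [15] and the Cox model [6]; see also the survey [5]. To our knowledge, the requirement $q>12$ in her theorem has not been relaxed.

We determine how far it can be relaxed, keeping the range of $p$ and the smoothness and boundary assumptions of [4]. In the general model the critical value is $q=6$. In regression with independent errors, the critical tail exponent is $5/2$ for the theorem with its explicit centering, and $3(p+1)/(p+2)$ when the centering is left free.

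Three arguments are involved.

- A uniform perturbation of the Gaussian process changes the loss by an amount that is linear in the size of the perturbation. Localization and anti-concentration of Brownian maxima were used in a related way by Han and Kato [11], for pointwise Berry–Esseen bounds with sub-exponential errors.
- In regression, we control the fluctuations of the loss by the Efron–Stein inequality.
- We control its mean by a weighted Berry–Esseen bound for the crossing of a parabola. Unweighted bounds for i.i.d. walks with three moments are due to Nagaev [16] and Sakhanenko [18]. Our proof combines Lindeberg's method with a supermartingale estimate near the boundary, in the spirit of [2].

Section 2 states the general result and Section 3 the results for regression. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6.

## 2. Main results

We take $\lambda$ decreasing; a change of sign gives the increasing case. Let $\Lambda(t)=\int_0^t\lambda$, let $\Lambda_n$ be a cadlag process on $[0,1]$, and put $M_n=\Lambda_n-\Lambda$. The estimator $\hat\lambda_n$ is the left slope of the least concave majorant of $\Lambda_n$ on $(0,1)$, extended to $0$ and $1$ by taking limits. We use the following assumptions.

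**(A1)** $\lambda$ is decreasing and differentiable, $\inf|\lambda'|>0$, and $\lambda'$ is Hölder of order $s\in(3/4,1]$.

**(A2)** For some $C$, all $x>0$ and $t\in\{0,1\}$,
$$\mathbb E\sup_{|u-t|\le x}(M_n(u)-M_n(t))^2\le Cx/n .$$

**(A3)** $\hat\lambda_n(0)$ and $\hat\lambda_n(1)$ are $O_{\mathbb P}(1)$.

By dyadic summation, (A2) is equivalent to (A2′) of [4].

Let $B_n$ be a Brownian motion or a Brownian bridge. Let $L$ be twice differentiable on $[0,1]$, with $\inf L'>0$ and $\sup|L''|<\infty$. For versions of $M_n$ and $B_n$ on a common space, put
$$D_n=\sup_{t\in[0,1]}|M_n(t)-n^{-1/2}B_n(L(t))| .$$
The coupling assumption of [4] is

**(A4$_q$)** $\mathbb P(n^{1-1/q}D_n>x)\le Cx^{-q}$ for some $C$ and all $x\in(0,n]$.

Let $W$ be a two-sided standard Brownian motion and $X(a)=\arg\max_u\{W(u)-(u-a)^2\}$. Define
$$\mathcal J_n=n^{p/3}\int_0^1|\hat\lambda_n-\lambda|^p,\qquad m_p=\mathbb E|X(0)|^p\int_0^1|4\lambda'L'|^{p/3},$$
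$$\sigma_p^2=8\int_0^\infty\operatorname{cov}\big(|X(0)|^p,|X(a)-a|^p\big)\,da\;\int_0^1|4\lambda'L'|^{2(p-1)/3}L' .$$
The statement under study is
$$n^{1/6}(\mathcal J_n-m_p)\ \xrightarrow{d}\ \mathcal N(0,\sigma_p^2).\tag{1}$$

**Theorem A** ([4], Theorem 2). *Let $p\in[1,5/2)$ and let $\Lambda_n$ be a step process. If (A1)–(A3) hold, and (A4$_q$) holds for some $q>12$, then (1) holds.*

Our first result gives the exact coupling rate.

**Theorem 1.** *Assume (A1) and let $p\in[1,5/2)$.*

(i) *If (A2) and (A3) hold and $D_n=o_{\mathbb P}(n^{-5/6})$, then (1) holds. In particular, Theorem A is true for every $q>6$.*

(ii) *There are step processes $\Lambda_n$ satisfying (A2), (A3) and (A4$_6$), with $L(t)=t$ and $B_n$ a Brownian motion, for which (1) fails.*

The proof uses Theorem A only for a discretized Gaussian process. The example in (ii) is artificial, so a particular model may admit weaker conditions. This happens in regression.

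## 3. Application to regression

We observe $y_{i,n}=\lambda(i/n)+\varepsilon_{i,n}$ for $1\le i\le n$, and assume the following.

**(R)** For each $n$, the $\varepsilon_{i,n}$ are independent and centered, with variances $\sigma^2(i/n)$. The function $\sigma^2$ has a bounded derivative, and $\inf\sigma^2>0$.

Let $\Lambda_n$ be the polygon through the points $(k/n,\ n^{-1}\sum_{i\le k}y_{i,n})$, $0\le k\le n$. Then $\hat\lambda_n$ is the monotone least squares estimator. Put
$$L(t)=\int_0^t\sigma^2,\qquad \bar F(x)=\sup_{i,n}\mathbb P(|\varepsilon_{i,n}|>x),\qquad \alpha_p=\frac{3(p+1)}{p+2}.$$
For $p\in[1,5/2)$ we have $\alpha_p\in[2,7/3)$. By *i.i.d. errors* we mean errors whose law depends on neither $i$ nor $n$.

**Theorem 2.** *Assume (A1) and (R), and let $p\in[1,5/2)$.*

(i) *If the $\varepsilon_{i,n}^2$ are uniformly integrable and $\bar F(x)=o(x^{-\alpha_p})$, there are constants $m_{p,n}\to m_p$ such that*
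$$n^{1/6}(\mathcal J_n-m_{p,n})\ \xrightarrow{d}\ \mathcal N(0,\sigma_p^2).$$

(ii) *If the errors are i.i.d. and $n^{1/6}(\mathcal J_n-m_{p,n})$ has a Gaussian limit for some constants $m_{p,n}$, then $\bar F(x)=o(x^{-\alpha_p})$.*

**Theorem 3.** *Assume (A1) and let $p\in[1,5/2)$.*

(i) *If (R) holds and $\bar F(x)=o(x^{-5/2})$, then (1) holds.*

(ii) *There are symmetric i.i.d. errors of variance one, with $\bar F(x)=O(x^{-5/2})$, for which (1) fails.*

For i.i.d. errors, a moment of order $5/2$ therefore guarantees (1), whereas all moments of lower order together do not. We do not claim that (1) fails for every law that violates the condition in Theorem 3(i).

The two exponents have different origins. A single error of size $n^{1/\alpha_p}$ moves $\mathcal J_n$ by about $n^{-1/6}$, which accounts for Theorem 2. The centering is governed by the variance of the errors truncated at $n^{1/3}$. The condition in Theorem 3 puts this variance within $o(n^{-1/6})$ of the full one.

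## 4. Proof of Theorem 1

In all proofs $n$ is large, and $C,c$ are positive constants that do not depend on $n$ and may change from line to line. Put
$$N=n^{1/3},\qquad \ell=\log n,\qquad \gamma_-=\inf|\lambda'|,\qquad\gamma_+=\sup|\lambda'| .$$

For $t\in[0,N]$, let $\mu(t)=N\lambda(t/N)$ and $\hat\mu(t)=N\hat\lambda_n(t/N)$. Then
$$N\mathcal J_n=\int_0^N|\hat\mu-\mu|^p,$$
and terms of order $o_{\mathbb P}(\sqrt N)$ in this integral are negligible. Let $g$ be the inverse of $\mu$, extended to $\mathbb R$ by the values $0$ and $N$. Put
$$Q_a(u)=\int_{g(a)}^u(a-\mu(t))\,dt\ \ge\ \tfrac12\gamma_-(u-g(a))^2 .$$

Following [9], we use the inverse process $U(a)$, the greatest maximizer of the upper semicontinuous version of $u\mapsto N^2M_n(u/N)-Q_a(u)$. For $t\in(0,N)$, we have $U(a)\ge t$ if and only if $\hat\mu(t)\ge a$.

The first lemma repeats a boundary argument of [4].

**Lemma 1.** *Assume (A1) and (A2). If $\Lambda_n$ is affine on $[0,1/(2n))$ and on $(1-1/(2n),1]$, then (A3) holds. Whenever (A3) holds,*
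$$\int_0^{\ell^2}(\hat\mu-\mu)_+^p+\int_{N-\ell^2}^N(\mu-\hat\mu)_+^p=o_{\mathbb P}(\sqrt N).$$

*Proof.* Let $\psi(t)=(\hat\lambda_n(t)-\lambda(0))_+$. The relation between $U$ and $\hat\mu$ gives
$$\psi(t)\le\sup_{u\ge t/2}|M_n(u)-M_n(0)|/u .$$
Summing (A2) over dyadic intervals yields $\mathbb E\psi(t)^2\le C/(nt)$. The analogous bound holds at $1$. In the affine case $\hat\lambda_n$ is constant on the two end intervals, so these bounds and monotonicity give (A3).

Choose $r\in(p-1/2,2)$ with $r\le p$. By (A3),
$$\int_0^{\ell^2/N}\psi^p\le\psi(0)^{p-r}\int_0^{\ell^2/N}\psi^r=O_{\mathbb P}(\ell^2N^{-1-r})=o_{\mathbb P}(N^{-p-1/2}).$$
On this interval $(\hat\lambda_n-\lambda)_+\le\psi+C\ell^2/N$. Rescaling bounds the first integral, and the second is symmetric. ∎

Fix $\kappa=\gamma_-/(4\gamma_+)$ and $\eta=\gamma_-\kappa^2/24$. For a continuous function $S$ on $[0,N]$, define its *radius* at $t$ by
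$$R(t)=\min\{r\ge1:\ |S(u)-S(t)|\le\eta(r+|u-t|)^2\text{ for all }u\}.$$
Adding to $S$ a function of oscillation $\zeta$ changes $R(t)$ by at most $\sqrt{\zeta/\eta}$. If $S$ is random and $r\ge1$, then
$$\mathbb P(R(t)>r)\le\sum_{k\ge0}\mathbb P\Big(\sup_{|u-t|\le2^kr}|S(u)-S(t)|>\eta4^{k-1}r^2\Big).\tag{2}$$

**Lemma 2.** *If $S(u)-Q_a(u)\ge S(g(a))-\eta$, then for every $t$,*
$$|u-g(a)|\le\kappa\,(R(t)+|t-g(a)|).$$

*Proof.* Put $w=|u-g(a)|$ and $r=R(t)+|t-g(a)|$. Then
$$\tfrac12\gamma_-w^2\le\eta(r+w)^2+\eta r^2+\eta\le3\eta(r+w)^2 .$$
Hence $w\le\kappa(r+w)/2$, and so $w\le\kappa r$. ∎

### 4.1. Proof of (i)

• *Step 1. A Gaussian reference.* Let $[t]_n=\lfloor nt+1/2\rfloor/n$ and
$$\Lambda_n^0(t)=(\Lambda+n^{-1/2}B_n\circ L)([t]_n).$$
A superscript $0$ marks the objects built from this step process. It satisfies (A2), directly for $x<1/(2n)$ and by the Brownian maximal inequality otherwise. It satisfies (A3) by Lemma 1. It satisfies (A4$_q$) for every $q$, by the moment bounds for the Brownian modulus of continuity. Theorem A thus gives (1) for $\mathcal J_n^0$. It remains to show that $N(\mathcal J_n-\mathcal J_n^0)=o_{\mathbb P}(\sqrt N)$.

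• *Step 2. Localization.* Take $S(t)=\sqrt N B_n(L(t/N))$ and $Z_a=S-Q_a$. There are numbers $\delta=o(N^{-1/2})$ and events $\Omega_n$, with probability tending to one, on which:

- both $N^2M_n(\cdot/N)$ and $N^2M_n^0(\cdot/N)$ are uniformly within $\delta/2$ of $S$;
- $\sup_tR(t)\le\ell$.

The second property follows from Lévy's modulus of continuity.

On $\Omega_n$, the points $U(a)$ and $U^0(a)$ maximize $Z_a$ up to $\delta$. By Lemma 2, they lie within $\ell$ of $g(a)$ for every $a$. Consequently $\hat\mu\ge\mu-C\ell$ on $[0,N/2]$ and $\hat\mu\le\mu+C\ell$ on $[N/2,N]$, and likewise for $\hat\mu^0$. Together with Lemma 1, this shows that the two end intervals of length $\ell^2$ contribute $o_{\mathbb P}(\sqrt N)$ to both losses.

Now let $t\in[\ell^2,N-\ell^2]$, and suppose that $a$ is strictly between $\hat\mu(t)$ and $\hat\mu^0(t)$. Then $t$ is between $U(a)$ and $U^0(a)$. On $\Omega_n$ it follows that $|t-g(a)|\le\ell$, and that the following event $E_{t,a}$ occurs: there are $u_1\le t\le u_2$, within $\ell^2-1$ of $t$, such that
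$$Z_a(u_1)\wedge Z_a(u_2)\ge\max_{|u-t|\le\ell^2}Z_a(u)-\delta .$$

• *Step 3. Near ties.* We claim that, for $t$ as above and $|t-g(a)|\le\ell$,
$$\mathbb P(E_{t,a})\le C\delta\,e^{-|t-g(a)|}.\tag{3}$$
The event depends only on the increments of $B_n$ over an interval of length at most $1/2$. On such an interval, the increments of a bridge have density at most $\sqrt2$ with respect to those of a Brownian motion. We may therefore take $B_n$ to be a Brownian motion. By time reversal we may also assume $t\ge g(a)$.

Let $\tau$ be the first $u\ge t$ with $Z_a(u)\ge\max_{[t-\ell^2,t]}Z_a-\delta$. On $E_{t,a}$ we have $\tau\le t+\ell^2-1$ and
$$\max_{[\tau,\tau+1]}Z_a\le Z_a(u_1)+\delta\le Z_a(\tau)+2\delta .$$
We use the standard bound
$$\mathbb P\Big(\max_{0\le u\le c}\{W(u)-\theta u\}\le y\Big)\le C(1+|\theta|)\,y,\qquad y\ge0 .\tag{4}$$
On $[\tau,\tau+1]$, the drift of $Z_a$ is at most $C(1+\tau-g(a))$ in absolute value. Its variance rate is bounded above and below. On $\{\tau\le t+\ell^2-1\}$, Lemma 2 gives
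$$t-g(a)\le\tau-g(a)\le R(g(a)).$$
The strong Markov property now yields
$$\mathbb P(E_{t,a})\le C\delta\,\mathbb E\big[R(g(a))\,\mathbf 1_{R(g(a))\ge t-g(a)}\big].$$
By (2), $\mathbb P(R(g(a))>r)\le Ce^{-cr^3}$. This proves (3).

• *Step 4. Conclusion.* By Step 2, (3) and Fubini's theorem,
$$\mathbb E\,\mathbf 1_{\Omega_n}\int_{\ell^2}^{N-\ell^2}\Big||\hat\mu-\mu|^p-|\hat\mu^0-\mu|^p\Big|\le C\delta\int_0^N\!\!\int_{\mathbb R}|a-\mu(t)|^{p-1}e^{-c|a-\mu(t)|}\,da\,dt .$$
The right side is $O(N\delta)=o(\sqrt N)$. ∎

### 4.2. Proof of (ii)

We increase the noise slightly at short scales. We shall use the following fact, obtained by testing against truncations of the identity:
$$\xi_n\xrightarrow{d}\mathcal N(0,v),\quad \xi_n'\xrightarrow{d}\mathcal N(m,v)\quad\Longrightarrow\quad\liminf\mathbb E|\xi_n-\xi_n'|\ge|m| .\tag{5}$$

Fix $A\ge1$ and put $\epsilon=An^{-1/6}$. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $|W-W(\tau_{j-1})|=\epsilon$. Let $\bar W$ interpolate $W$ linearly at these times, so that $|W-\bar W|\le2\epsilon$.

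The expected number of intervals needed to cover $[0,1]$ is at most $C\epsilon^{-2}$. The law of $\tau_1/\epsilon^2$ is fixed and has all negative moments. Wald's identity gives, for $r\ge1$,
$$\mathbb E\int_0^1|\bar W'|^r\le C\epsilon^{r-2}\,\mathbb E\tau_1^{1-r}\le C_r\epsilon^{-r}.\tag{6}$$

Let $k=n-\lceil n^{5/6}\rceil$ and $\nu=k^{-1/2}-n^{-1/2}=O(n^{-2/3})$. Take $B_n=W$ and $L(t)=t$, and define
$$\Lambda_n(t)=\Lambda_k^0(t)-\nu\bar W([t]_k)=\big(\Lambda+n^{-1/2}W+\nu(W-\bar W)\big)([t]_k).$$
Since $\nu\epsilon=O(n^{-5/6})$, the variables $n^{5/6}D_n$ have bounded sixth moments. Thus (A4$_6$) holds. By (6) with $r=2$ and the Cauchy–Schwarz inequality, the term $\nu\bar W([t]_k)$ contributes at most $C\nu^2\epsilon^{-2}x\le Cx/n$ to (A2). Lemma 1 then gives (A3).

The concave majorant of a step function is determined by its values at the endpoints and by the larger of its two values at each jump. In passing from $\Lambda_k^0$ to $\Lambda_n$, the ordinate at a jump changes by a number lying between two consecutive values of $-\nu\bar W(j/k)$. The slopes of the successive chords therefore change by at most $C\nu\|\bar W'\|_p$ in $\mathbb L_p$.

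Isotonic regression is an $\mathbb L_p$-contraction, because it is continuous and piecewise linear and each linear piece averages over blocks (see also [21]). Hence, by (6),
$$n^{1/2}\,\mathbb E\|\hat\lambda_n-\hat\lambda_k^0\|_p\le C/A,$$
with $C$ independent of $A$.

Let $\xi_n=n^{1/6}(n^{1/3}\|\hat\lambda_n-\lambda\|_p-m_p^{1/p})$, and define $\xi_n'$ in the same way with $\hat\lambda_k^0$ in place of $\hat\lambda_n$. We have $(n/k)^{1/3}=1+n^{-1/6}/3+o(n^{-1/6})$. So Theorem A and the delta method give $\xi_n'\to\mathcal N(m_p^{1/p}/3,v)$ for some $v$. If (1) held, then $\xi_n\to\mathcal N(0,v)$, and (5) would give $m_p^{1/p}/3\le C/A$. This is false for large $A$. ∎

## 5. Proof of Theorem 2

Put $h=N^{-2}$, $t_i=ih$ and $z_i=\varepsilon_{i,n}/N$. The definitions below also apply to an arbitrary vector $z$. Let $S$ be the polygon through the points $(t_k,\sum_{i\le k}z_i)$, and let $R$ be its radius.

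Suppose that the coordinates of $z$ are independent, with $\mathbb Ez_i=o(h)$ and $\operatorname{var}z_i\le Ch$ uniformly in $i$. Then (2) and Kolmogorov's inequality give
$$\mathbb P(R(t)>r)\le Cr^{-3}.\tag{7}$$

For $a\in I=[\mu(N),\mu(0)]$ and $1\le K\le\infty$, let $U_K(a)$ be the greatest maximizer of the criterion
$$t_k\mapsto\sum_{i\le k}\big(z_i+h\mu(t_i)-ha\big)$$
over the window $|t_k-g(a)|\le K$. Thus $U_\infty=U$. Up to an additive constant, the linearly interpolated criterion is $S-Q_a+O(1/N)$. By Lemma 2,
$$|U_K(a)-g(a)|\le\kappa\,(R(t)+|t-g(a)|)\qquad\text{for all }t\text{ and }K.\tag{8}$$

Define
$$\Phi(a,u)=\Big|\int_{g(a)}^up|a-\mu(t)|^{p-1}dt\Big|,\qquad G_K(z)=\int_I\Phi(a,U_K(a))\,da,\qquad G=G_\infty .$$
For $a\in I$,
$$\gamma_-^{p-1}|u-g(a)|^p\le\Phi(a,u)\le\gamma_+^{p-1}|u-g(a)|^p .$$

Fubini's theorem gives $N\mathcal J_n=\int_{\mathbb R}\Phi(a,U(a))\,da$. The levels outside $I$ contribute at most
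$$\int_0^{U(\mu(0))}(\hat\mu-\mu)_+^p+\int_{U(\mu(N))}^N(\mu-\hat\mu)_+^p .$$
Both intervals have length $O_{\mathbb P}(1)$, by (7) and (8). Under (R), assumption (A2) holds by linearity for $x\le1/n$ and by Doob's inequality otherwise. Lemma 1 therefore gives (A3) and
$$N\mathcal J_n=G(z)+o_{\mathbb P}(\sqrt N).\tag{9}$$

**Lemma 3.** *Let $z$ and $z'$ differ only in coordinate $i$, and put $\zeta=z_i'-z_i$. Let $\bar R$ be the larger of their radii at $t_i$. Then, for $1\le K\le\infty$,*
$$|G_K(z')-G_K(z)|\le C|\zeta|\bar R^{p-1},$$
*with $C$ independent of $K$. If $\bar R\le K$, then $G-G_K$ has the same value at $z$ and $z'$.*

*Proof.* We may assume $\zeta>0$. The point $U_K(a)$ can change only if the window contains both $t_{i-1}$ and $t_i$. The levels $a$ with this property form an interval. For such $a$ and the vector $z$, let $u^-$ and $u^+$ be the greatest maximizers over the parts of the window with $t_k<t_i$ and $t_k\ge t_i$. Let $\Delta(a)$ be the criterion at $u^+$ minus the criterion at $u^-$.

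A change occurs exactly when $-\zeta\le\Delta(a)<0$, and it moves $U_K(a)$ from $u^-$ to $u^+$. The function $\Delta$ is piecewise affine, with slope $-(u^+-u^-)$. Its jumps are downward, because the window moves to the left as $a$ increases. Hence
$$\int_I|U_K(a;z')-U_K(a;z)|\,da\le\zeta .$$

At a level where a change occurs, $t_i$ lies between the old and new maximizers. So (8) gives $|t_i-g(a)|\le\bar R$. By (8) again, the maximizers at this level lie within $\bar R$ of $g(a)$, for both vectors and all window sizes. On this range $|\partial_u\Phi|\le C\bar R^{p-1}$, which proves the first claim. If $\bar R\le K$, then $U=U_K$ for both vectors at every level where either $U$ or $U_K$ changes. This proves the second claim. ∎

Call an array $z$ with independent coordinates *admissible* if, uniformly in $i$ and for each $\epsilon>0$,
$$\mathbb Ez_i=o(h),\qquad\operatorname{var}z_i=h\sigma^2(i/n)+o(h),\qquad\mathbb E|z_i|^{p+1}\mathbf 1_{|z_i|>\epsilon}=o(h).$$

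**Lemma 4.** *If $z$ is admissible, then $\mathbb EG(z)=Nm_p+o(N)$ and*
$$N^{-1/2}\big(G(z)-\mathbb EG(z)\big)\xrightarrow{d}\mathcal N(0,\sigma_p^2).$$

*Proof.* • *Step 1. Reduction to a fixed window.* Replace $z_i$ by an independent copy $z_i'$, and put $\bar z_i=|z_i|\vee|z_i'|$. Let $R_i$ be the radius at $t_i$ when coordinate $i$ is set to zero. It is independent of $\bar z_i$ and satisfies (7), and $\bar R\le R_i+C\bar z_i^{1/2}$.

The Efron–Stein inequality [19] bounds a variance by half the sum of the expected squared changes under these replacements. With Lemma 3 and $nh=N$, it gives, for fixed $K$,
$$\begin{aligned}\operatorname{var}(G-G_K)&\le C\sum_i\Big(h\,\mathbb ER_i^{2p-2}\mathbf 1_{R_i>K/2}+\mathbb E\bar z_i^{\,p+1}\mathbf 1_{\bar z_i>cK^2}\Big)\\&\le CNK^{2p-5}+o(N).\end{aligned}\tag{10}$$
From (7) and (8) we also get
$$\mathbb E|G-G_K|\le CNK^{p-3}.\tag{11}$$

• *Step 2. Comparison with Gaussian errors.* Let $z^0$ have independent $\mathcal N(0,h\sigma^2(i/n))$ coordinates. This array is admissible. Cut the indices into consecutive blocks of $\lfloor1/h\rfloor$, the last one possibly shorter.

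Admissibility implies Lindeberg's condition. By the invariance principle for triangular arrays [17], the Prokhorov distance between the laws of the partial sum polygons of $z$ and $z^0$ over a block tends to zero, uniformly over blocks. By Strassen's theorem [20], we can couple each pair of polygons so that their uniform distance tends to zero in probability, uniformly over blocks. We do this independently in different blocks.

Fix $K$ and take any sequence $a_n\in I$. Along a subsequence, $g(a_n)/N$ converges to some $t_*$, and the windows recentered at $g(a_n)$ converge to an interval. The two recentered criteria then converge jointly to the same process
$$u\mapsto\sigma(t_*)W(u)-|\lambda'(t_*)|u^2/2 .$$
This process has an almost surely unique maximizer on the interval ([12], Lemma 2.6). Thus $U_K(a_n;z)-U_K(a_n;z^0)\to0$ in probability.

It follows that the bounded variables
$$\Phi(a,U_K(a;z))-\Phi(a,U_K(a;z^0))$$
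tend to zero in $\mathbb L_2$, uniformly in $a$. Their values at $a$ and $a'$ are independent when $|g(a)-g(a')|>2K+4$. Hence $G_K(z)-G_K(z^0)$ has mean $o(N)$ and variance $o(N)$. Letting $K\to\infty$ in (10) and (11), we find that the same is true of $G(z)-G(z^0)$.

• *Step 3. The Gaussian case.* Gaussian errors can be realized with $D_n=O_{\mathbb P}(\sqrt\ell/n)$. By Theorem 1(i) and (9),
$$N^{-1/2}(G(z^0)-Nm_p)\xrightarrow{d}\mathcal N(0,\sigma_p^2).$$
The variances of these variables are bounded, by (10) and the finite range of dependence of the integrand of $G_K$. By tightness their means are bounded too. They are therefore uniformly integrable, and $\mathbb EG(z^0)=Nm_p+o(\sqrt N)$. Step 2 completes the proof. ∎

### 5.1. Proof of (i)

Let $T=N^{1/(p+1)}$, so that $NT=n^{1/\alpha_p}$. Put $z_i^*=z_i\mathbf 1_{|z_i|\le T}$. Then $\mathbb P(z^*\ne z)\le n\bar F(NT)\to0$.

Uniform integrability gives the first two conditions of admissibility for $z^*$, and also the third if $p=1$. If $p>1$, then $p+1>\alpha_p$, and integrating the tail bound gives
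$$\mathbb E|z_i^*|^{p+1}=o\big(N^{-p-1}(NT)^{p+1-\alpha_p}\big)=o(T^{p+1}/n)=o(h).$$
Lemma 4 and (9) prove the claim, with $m_{p,n}=\mathbb EG(z^*)/N$. ∎

### 5.2. Proof of (ii)

By (9), $\Xi(z)=N^{-1/2}(G(z)-Nm_{p,n})$ converges in law to a Gaussian variable $\Xi_\infty$. Suppose that $\limsup x^{\alpha_p}\bar F(x)>0$. Since $\bar F$ is monotone, for each fixed $A\ge1$ there is a subsequence along which
$$\pi_n:=\mathbb P(|z_1|>AT)\ge cA^{-\alpha_p}/n .$$
Throughout this proof, $c$ and $C$ do not depend on $A$.

Choose $i$ uniformly in $\mathcal I=\{j:\ n/3\le j\le2n/3\}$, independently of $z$. Obtain $z'$ by replacing $z_i$ with an independent variable distributed as $z_1$ given $|z_1|>AT$. With respect to the law of $z$, the law of $z'$ has density
$$\frac{\#\{j\in\mathcal I:\ |z_j|>AT\}}{|\mathcal I|\,\pi_n}.$$
The second moment of this density is at most $1+1/(|\mathcal I|\pi_n)\le CA^{\alpha_p}$.

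We now bound $G(z')-G(z)$ from below. Let $R=O_{\mathbb P}(1)$ be the radius of $z$ at $t_i$. Put $\zeta=z_i'-z_i$ and $d=|g(a)-t_i|$. By (8), the levels with $d\le R$ contribute at most $CR^{p+1}$ to $G(z)$.

If $d>R$, then $|U(a;z)-g(a)|\le2\kappa d\le d/2$. If the maximizer changes at such a level, it crosses the cell $(t_{i-1},t_i)$ and ends at distance at least $d$ from $g(a)$. By the choice of $\kappa$, this increases $\Phi$ by at least $\gamma_-^{p-1}d^p/2$.

Moreover, for $d>R$ the criterion of $z$ at $t_{i-1}$ and at $t_i$ is within $Cd^2$ of its maximum. So a change does occur when $Cd^2<|\zeta|$ and $t_i-g(a)$ has the sign of $\zeta$. We have $\sqrt{AT}=o(N)$, and $|\zeta|\ge AT/2$ with probability tending to one. Integrating over the levels gives
$$G(z')-G(z)\ge c(AT)^{(p+1)/2}-O_{\mathbb P}(1)=cA^{(p+1)/2}\sqrt N-O_{\mathbb P}(1).$$

For large $A$, and with a smaller $c$, it follows that $\mathbb P(\Xi(z')\ge cA^{(p+1)/2})\ge1/2$ eventually along the subsequence. The Cauchy–Schwarz inequality and passage to the limit give
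$$\tfrac14\le CA^{\alpha_p}\,\mathbb P\big(\Xi_\infty\ge cA^{(p+1)/2}\big).$$
This is impossible as $A\to\infty$, because $\Xi_\infty$ is Gaussian. ∎

## 6. Proof of Theorem 3

We must now compute $\mathbb EG$ up to $o(\sqrt N)$. Let $\rho=\rho_n$ satisfy $N^{-2/3}\le\rho=o(N^{-1/2})$, so that $h\le\rho^3$. We consider variables $\xi$ with $|\xi|\le2$ and
$$|\mathbb E\xi|+|\mathbb E\xi^2-vh|\le C\rho h,\qquad\mathbb E\big[|\xi|^3\wedge y\xi^2\big]\le C\rho h\sqrt y\quad(y\ge\rho).\tag{12}$$
The parameters $v$ and $\gamma$ range over a fixed compact subset of $(0,\infty)$. Define
$$H(b,y)=\mathbb P\Big(\sup_{t\ge0}\{\sqrt v\,W(t)-\gamma(bt+t^2/2)\}\le y\Big),$$
which vanishes for $y\le0$.

**Lemma 5.** *Let $\xi_1,\xi_2,\dots$ be independent, bounded by $2$, and satisfy (12). Let $|b|\le\ell/2$ and $b_j=b+jh$, and let $J$ be the last index with $b_J\le\ell$. Put*
$$\mathsf M=\max_{0\le j\le J}\Big\{\sum_{i\le j}\xi_i-\tfrac\gamma2(b_j^2-b^2)\Big\}.$$
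*Then, for $y\ge0$,*
$$|\mathbb P(\mathsf M\le y)-H(b,y)|\le C\rho(1+|b|)^8\omega(b,y)+Ce^{-c\ell^2},$$
*where we may take $\omega(b,y)=e^{-y}$ if $b\ge0$, and $\omega(b,y)=e^{y+\gamma b}$ if $b\le0$. The same bound holds for $\mathbb P(\mathsf M<y)$.*

*Proof.* Write $\beta=1+|b|$ and $\bar y=y\wedge1$. In Steps 1–3 we allow $|b|\le\ell$, and we also allow a third weight, $\omega\equiv1$, for every $b$.

• *Step 1. Derivatives of $H$.* For $y>0$,
$$H\le C\beta y,\qquad 1-H\le Ce^{-2y}\ \ (b\ge0),\qquad H\le C\bar y\,e^{y+\gamma b}\ \ (b\le2).\tag{13}$$
The first bound is (4). The second follows from $\gamma t^2/2\ge vt-C$. For the third, let $Y'(t)=y-\sqrt vW(t)+3\gamma t$. On the event defining $H$, we have $\min_{[0,1]}Y'\ge0$ and $Y'(1)+\gamma b\ge0$. Hence
$$H(b,y)\le e^{\gamma b}\,\mathbb E\big[e^{Y'(1)}\mathbf 1_{\min_{[0,1]}Y'\ge0}\big].$$
An exponential change of measure and (4) give the bound.

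The function $u(b,w)=H(b,w+\gamma b^2/2)$ is the probability that a space-time Brownian motion never leaves the domain $\{w+\gamma b^2/2>0\}$. It therefore solves $u_b+\frac v2u_{ww}=0$ in that domain.

The interior estimates for the heat equation ([7], Section 2.3) bound $|\partial_w^ku(b,w)|$ by $Cr^{-k}$ times the supremum of $|u|$ on $[b,b+r^2]\times[w-r,w+r]$. We use them with $r=c\bar y/\beta$, applying them to $1-u$ when $\omega=e^{-y}$ and $y\ge1$. By (13),
$$|\partial_y^kH(b,y)|\le C\beta^{k+1}\bar y^{\,1-k}\omega(b,y),\qquad1\le k\le4.\tag{14}$$
For the weight $e^{y+\gamma b}$, this bound and Step 2 remain valid up to $b=1$.

• *Step 2. One increment.* For $y>\rho$, let
$$Y_j=y-\sum_{i\le j}\xi_i+\tfrac\gamma2(b_j^2-b^2),\qquad\tau=\min\{j:\ Y_j\le\rho\}.$$
With $w=y-\gamma b^2/2$, we have $H(b_1,Y_1)=u(b+h,w-\xi_1)$. Expand this to second order in $\xi_1$, noting that $\beta h=o(\rho)$. The remainder is at most
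$$C\beta^4\omega(b,y)\,\bar y^{-2}\big(|\xi_1|^3\wedge\bar y\xi_1^2\big).$$
For $|\xi_1|\le\bar y/4$, this follows from (14) with $k=3$. Otherwise we bound the terms separately, using (14) with $k=1,2$ and the continuity of $H$ across $y=0$.

The heat equation also gives
$$u(b,w)=\big(u+\tfrac{vh}2u_{ww}\big)(b+h,w)+O\big(h^2\beta^5\bar y^{-3}\omega(b,y)\big).$$
From (12) and $h\le\rho\bar y^{3/2}$, we obtain
$$|\mathbb EH(b_1,Y_1)-H(b,y)|\le C\rho h\beta^5\bar y^{-3/2}\omega(b,y).\tag{15}$$

• *Step 3. One block.* Let $m\le1/h$. With $\Delta=Y_1-y$, we have the elementary inequality
$$\sqrt{(y+\Delta)_+}\le\sqrt y+\frac{\Delta}{2\sqrt y}-\frac{\Delta^2}{y^{3/2}}\Big(\tfrac1{12}\mathbf 1_{|\Delta|\le y}-\mathbf 1_{|\Delta|>y}\Big).$$
By (12), uniformly in $y>\rho$,
$$|\mathbb E\Delta|\le C\beta h,\qquad\mathbb E\Delta^2=vh+o(h),\qquad\mathbb E\Delta^2\mathbf 1_{|\Delta|>y}\le C\sqrt\rho\,h .$$
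Therefore
$$\mathbb E\sqrt{(Y_1)_+}-\sqrt y\le C\beta hy^{-1/2}-2chy^{-3/2}\le C\beta^{3/2}h-chy^{-3/2}.$$
Sum this inequality from the first entrance of $Y$ into $(-\infty,1]$ up to $m\wedge\tau$. This gives
$$\mathbb E\sum_{j<m\wedge\tau}hY_j^{-3/2}\mathbf 1_{Y_j\le1}\le C\beta^{3/2}\,\mathbb P\Big(\min_{j\le m}Y_j\le1\Big).\tag{16}$$

Since $\mathbb Ee^{\pm\xi_j}\le e^{Ch}$, each of the three weights satisfies
$$\mathbb E\,\omega(b_j,Y_j)\le C\omega(b,y)\quad(j\le m),\qquad\omega(b,0)\,\mathbb P\Big(\min_{j\le m}Y_j\le1\Big)\le C\omega(b,y).\tag{17}$$
For $\omega=e^{-y}$, the second bound is the maximal inequality for the supermartingale $e^{-Y_j-Cjh}$. For the other two weights it is immediate.

By (13) and (17),
$$\mathbb E[H(b_\tau,Y_\tau)\mathbf 1_{\tau\le m}]\le C\rho\beta\,\omega(b,y).$$
Summing (15) up to $m\wedge\tau$, and using (16) and (17), we conclude that
$$\big|\mathbb E[H(b_m,Y_m)\mathbf 1_{\tau>m}]-H(b,y)\big|\le C\rho\beta^7\omega(b,y).\tag{18}$$

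• *Step 4. Summation.* Apply (18) to successive blocks of $m=\lfloor1/h\rfloor$ increments, the last one possibly shorter. If $b\ge0$, then
$$\mathbb Ee^{-Y_j}\le\exp\{-y-\gamma(jh)^2/2+Cjh\},$$
so the total error is at most $C\rho\beta^7e^{-y}$.

If $b\le0$, at most $2\beta$ blocks start at a negative value of $b_j$. Using $\omega\equiv1$ on these blocks bounds the total error by $C\rho\beta^8$, uniformly in $y$. To refine this, use the weight $e^{y+\gamma b}$ on the first block and the uniform bound on all later ones. The later blocks are reached with probability
$$\mathbb P(\tau>m)\le\mathbb Ee^{Y_m}\le Ce^{y+\gamma b}.$$
The total error is thus at most $C\rho\beta^8e^{y+\gamma b}$.

Finally, (13) and $|b|\le\ell/2$ give
$$0\le\mathbb P(\tau>J)-\mathbb E[H(b_J,Y_J)\mathbf 1_{\tau>J}]\le C\,\mathbb Ee^{-Y_J}\le Ce^{-c\ell^2}.$$
We have $\{\tau>J\}=\{\mathsf M<y-\rho\}$. Replacing $y$ by $y+\rho$ and using (14) with $k=1$ proves the bound for $\mathbb P(\mathsf M<y)$. The bound for $\mathbb P(\mathsf M\le y)$ follows by taking limits from the right. ∎

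**Lemma 6.** *Let $\theta_n\to1$. Suppose that the $z_i$ are independent, that $|z_i|\le1$, and that $z_i$ satisfies (12) with $v=\theta_n\sigma^2(i/n)$. Then*
$$\mathbb EG(z)=N\theta_n^{p/3}m_p+o(\sqrt N).$$

*Proof.* By (2) and Bernstein's maximal inequality, $\mathbb P(R(t)>r)\le Ce^{-cr^2}$. In view of (8), we may replace $U$ by $U_\ell$ and discard the levels for which $g(a)$ is within $\ell+1$ of an endpoint. The total cost is $O(\ell)$.

Fix one of the remaining levels $a$. Put
$$\gamma=|\lambda'(g(a)/N)|,\qquad v=\theta_n\sigma^2(g(a)/N),\qquad x_i=t_i-g(a).$$
Inside the window, (A1) gives
$$\xi_i:=z_i+h(\mu(t_i)-a)+\tfrac\gamma2(x_i^2-x_{i-1}^2)=z_i+O(hN^{-s}\ell^2).$$
Since $N^{-s}\ell^2=o(\rho)$, the $\xi_i$ satisfy (12) with the common value $v$.

The variable $V_n=U_\ell(a)-g(a)$ is the greatest maximizer, over $|x_k|\le\ell$, of the partial sums of the $\xi_i$ minus $\gamma x_k^2/2$. Let $V$ maximize $\sqrt vW(x)-\gamma x^2/2$ over $\mathbb R$.

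Take a grid value $x=x_k\in[0,\ell/2]$. Then $\{V_n\ge x\}=\{\mathsf M^+\ge\mathsf M^-\}$, where $\mathsf M^+$ and $\mathsf M^-$ are the largest increments of the criterion from $x$ to the right and to the left. These variables are independent. They have the form treated in Lemma 5, with $b=x$ and $b=-x$ respectively.

Let $\mathsf M_0^\pm$ be their Brownian counterparts, taken independent of each other and of $\mathsf M^\pm$. The term of index $\lfloor1/h\rfloor$ in $\mathsf M^-$ shows that $\mathbb Ee^{-\mathsf M^-}\le Ce^{-\gamma x}$. By (13), $\mathbb Ee^{\mathsf M_0^+}\le C$.

Use Lemma 5 first to replace $\mathsf M^+$ by $\mathsf M_0^+$, conditionally on $\mathsf M^-$. Then use it to replace $\mathsf M^-$ by $\mathsf M_0^-$, conditionally on $\mathsf M_0^+$. We obtain
$$|\mathbb P(V_n\ge x)-\mathbb P(V\ge x)|\le C\rho(1+|x|)^8e^{-\gamma|x|}+Ce^{-c\ell^2}.$$
Exchanging the two sides gives the same bound for grid values in $[-\ell/2,0]$.

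Rounding $V$ down to the grid changes it by at most $h$. Both $|V_n|$ and $|V|$ have tails bounded by $Ce^{-cr^2}$. Integration therefore yields $\mathbb E|V_n|^p=\mathbb E|V|^p+O(\rho)$.

By Brownian scaling, $V$ has the law of $(4v/\gamma^2)^{1/3}X(0)$. By (A1), $\Phi(a,U_\ell(a))=\gamma^{p-1}|V_n|^p(1+O((\ell/N)^s))$. Hence, uniformly in $a$,
$$\mathbb E\Phi(a,U_\ell(a))=\gamma^{-1}(4v\gamma)^{p/3}\,\mathbb E|X(0)|^p+O(\rho).$$
Integrate with the substitution $a=N\lambda(t)$, and recall that $N\rho=o(\sqrt N)$. ∎

### 6.1. Proof of (i)

Return to $z_i=\varepsilon_{i,n}/N$, and now put $z_i^*=z_i\mathbf 1_{|z_i|\le1}$. Pass from $z$ to $z^*$ one coordinate at a time. At step $i$, Lemma 3 applies with $\bar R\le R_i+C|z_i|^{1/2}$, where $R_i$ is independent of $z_i$ and satisfies (7). Thus
$$\mathbb E|G(z)-G(z^*)|\le C\sum_i\mathbb E|z_i|^{(p+1)/2}\mathbf 1_{|z_i|>1}.\tag{19}$$

The tail assumption gives, uniformly in $i$ and for each $\epsilon>0$,
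$$\mathbb Ez_i^2\mathbf 1_{|z_i|>\epsilon}=o(hN^{-1/2}).$$
Since $(p+1)/2<2$, the right side of (19) is $o(\sqrt N)$. The same estimate shows that $z^*$ is admissible. It also gives the first part of (12) for $z_i^*$, with $v=\sigma^2(i/n)$ and some $\rho=o(N^{-1/2})$.

Furthermore, $\sup_{i,n}\mathbb E[|\varepsilon_{i,n}|^3\wedge x\varepsilon_{i,n}^2]=o(\sqrt x)$ as $x\to\infty$. Taking $x=Ny\ge N^{1/3}$ gives the second part of (12), after enlarging $\rho$ if necessary. Lemmas 4 and 6, together with (9), now prove (1). ∎

### 6.2. Proof of (ii)

Fix $A>1$ and let $N_j=2^{6^j}$ for $j\ge1$. Take the symmetric law that gives total mass $A^{-2}N_j^{-5/2}$ to $\{\pm AN_j\}$ for each $j$. Put the remaining mass on a pair $\{\pm w\}$, chosen so that the variance is one. This is possible because $\sum_jN_j^{-1/2}<1$. The law satisfies $\bar F(x)=O(x^{-5/2})$.

We work along $n=N_j^3$, with $z^*$ as in Section 6.1. Then $\mathbb Ez_i^*=0$ and $\mathbb E(z_i^*)^2=h\theta_n$, where
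$$\theta_n=1-\sum_{k\ge j}N_k^{-1/2}=1-N^{-1/2}(1+o(1)).$$
Also $|z_i^*|\le AN^{-5/6}$ and $\mathbb E|z_i^*|^3\le CAhN^{-11/12}$. So $z^*$ is admissible and satisfies (12) with $v=\theta_n$ and $\rho=N^{-3/5}$. By Lemmas 4 and 6,
$$N^{-1/2}\big(G(z^*)-Nm_p\big)\xrightarrow{d}\mathcal N(-pm_p/3,\ \sigma_p^2).$$

All the arrays used in (19) are now centered, with variances at most $h$. Its constant is therefore independent of $A$, and
$$\mathbb E|G(z)-G(z^*)|\le Cn\sum_{k\ge j}A^{-2}N_k^{-5/2}\Big(\frac{AN_k}N\Big)^{(p+1)/2}\le CA^{(p-3)/2}\sqrt N .$$
If (1) held, then (9) and (5) would give $pm_p/3\le CA^{(p-3)/2}$. This is false for large $A$. ∎

## References

[1] Brunk, H. D. (1958). On the estimation of parameters restricted by inequalities. *Ann. Math. Statist.* **29** 437–454.

[2] Denisov, D. and Wachtel, V. (2024). Random walks in cones revisited. *Ann. Inst. Henri Poincaré Probab. Stat.* **60** 126–166.

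[3] Durot, C. (2002). Sharp asymptotics for isotonic regression. *Probab. Theory Related Fields* **122** 222–240.

[4] Durot, C. (2007). On the $\mathbb L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

[5] Durot, C. and Lopuhaä, H. P. (2018). Limit theory in monotone function estimation. *Statist. Sci.* **33** 547–567.

[6] Durot, C. and Musta, E. (2019). On the $L_p$ error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

[7] Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. Amer. Math. Soc., Providence.

[8] Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

[9] Groeneboom, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Belmont.

[10] Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

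[11] Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32** 1459–1498.

[12] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[13] Kulikov, V. N. and Lopuhaä, H. P. (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. *Ann. Statist.* **33** 2228–2255.

[14] Lopuhaä, H. P. and Musta, E. (2016). A central limit theorem for the Hellinger loss of Grenander type estimators. arXiv:1612.06647.

[15] Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* **13** 1031–1098.

[16] Nagaev, S. V. (1970). On the speed of convergence in a boundary problem. I. *Teor. Veroyatnost. i Primenen.* **15** 179–199.

[17] Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1** 157–214.

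[18] Sakhanenko, A. I. (1974). On the speed of convergence in a boundary problem. *Teor. Veroyatnost. i Primenen.* **19** 416–421.

[19] Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.

[20] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

[21] Yang, F. and Barber, R. F. (2017). Contraction and uniform convergence of isotonic regression. arXiv:1706.01852.
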